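# Certifying a majority vote from its own training set: shared support points and their logarithmic resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a single classifier of scenario type, the fraction of training points that are support points estimates the probability of misclassification, so no validation set is needed. We study what remains of this principle when many such classifiers are trained on the same $N$ points and then vote. Give each training point the total weight of the classifiers that it supports. We prove that the histogram of these weights estimates the distribution of the weight that errs on a new point, with Wasserstein error $O(1/\log N)$, for any number of classifiers. We also obtain two-sided bounds on the probability of misclassification at every majority size, with a remainder that is sublinear in the number of support points. No estimator based on the support sets can improve the order $1/\log N$. With $O(\log^2N)$ weighted classifiers, the support sets cannot even distinguish a vote that is never wrong from one that is almost always wrong.**

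***Index Terms*— Statistical learning, Majority voting, Scenario approach, Sample compression**

## I. Introduction

### A. Support points and majority voting

A classifier that triggers a control action or a medical intervention should come with a guarantee on its probability of error. When data are expensive, one would like the same data to serve for training and for certification. The Guaranteed Error Machine (GEM) [2] and the scenario approach [3]–[5] achieve this by counting *support points*, the training points whose removal changes the result. If there are $k$ of them among $N$, the probability of error is close to $k/N$.

Majority voting has been proposed as a way to improve such classifiers [6], [7], but a vote does not inherit the structure behind their guarantees. The error under consensus of two classifiers trained on the same data was studied in [8]. For larger pools, Cobbenhagen et al. [1] bounded the error conditioned on the majority size in terms of the average error and the expected disagreement. Their example estimates these two parameters on a validation set. Even exact values of the two parameters do not determine the error of the vote.

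This leaves a basic question. Is there an analogue of $k/N$ for a pool of any size, which recovers the actual error of the vote at each majority size from the training set alone?

### B. Contributions: A support-point law for votes, and its limit

The natural candidate is to count the training points that support at least a fraction $a$ of the pool. Divided by $N$, this count should estimate the probability that at least a fraction $a$ of the pool errs.

Theorem 1 shows that this is correct for pools of any size, provided that a tolerance in $a$ is allowed. The result is two-sided, holds for all $a$ at once, and permits data-dependent weights. Its remainder is of smaller order than the average error of the pool once the support sets are large. It can therefore certify that a vote is much better than its members.

Theorem 2 shows that the tolerance is necessary. Together, the theorems identify $1/\log N$ as the optimal order of accuracy with which support sets determine the distribution of the erring weight. They also show that, without a tolerance, polynomial accuracy in $N$ ends at pools of size $\Theta(\log N)$.

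PAC-Bayesian bounds for votes of sample-compressed classifiers were developed in [10], [11]. They control the vote through low-order moments of the margin. The multi-criteria scenario theory of [9] treats one decision, with a separate data set for each criterion, and bounds individual risks and the risk of violating some criterion. To our knowledge, neither of our theorems has a counterpart in this literature.

### C. Structure of the paper

Section II defines the setting. Section III states the theorems and compares them with earlier bounds. Section IV treats the error conditioned on a quorum. The theorems are proved in the appendices.

## II. Majority voting preliminaries

### A. Mathematical notation

Data points $\delta=(x,y)\in\Delta=X\times\{0,1\}$ follow an unknown distribution $\mathbb P_\Delta$. The training set $\mathcal T$ consists of $N\ge2$ independent points $\delta_1,\dots,\delta_N$. Its subsets are identified with sets of indices.

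There are $M$ permutation-invariant learning algorithms. Algorithm $c$ maps a finite sample $\mathcal U$ to a classifier $\hat y_c[\mathcal U]$. All maps are assumed measurable.

### B. Support points

The support set $s_c(\mathcal T)$ consists of the points whose individual removal changes $\hat y_c[\mathcal T]$.

**Assumption 1:** For every $c$ and every sample size, an i.i.d. sample $\mathcal T$ almost surely satisfies:

- (i) for every $\mathcal U\subseteq\mathcal T$, we have $\hat y_c[\mathcal U]=\hat y_c[\mathcal T]$ if and only if $\hat y_c[\mathcal U]$ is correct on all of $\mathcal T\setminus\mathcal U$;
- (ii) $\hat y_c[s_c(\mathcal T)]=\hat y_c[\mathcal T]$.

These are the usual consistency and non-degeneracy conditions of scenario theory [3], [9]. GEM is the model example in classification; see [2], [4]. We assume no bound on the support sizes and no relation among the algorithms.

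The *support table* is the $N\times M$ binary array with entries $\mathbb 1\{\delta_i\in s_c(\mathcal T)\}$.

### C. Erring weight and majority size

Let $Q=(Q_1,\dots,Q_M)$ be a probability vector of voting weights. The *erring weight* at $\delta=(x,y)$ is

$$W(\delta)=\sum_cQ_c\,\mathbb 1\{\hat y_c[\mathcal T](x)\ne y\}.$$

Let $\nu$ be its law under $\mathbb P_\Delta$, with $\mathcal T$ fixed. In the notation of [1], the majority size is $A_Q=\max(W,1-W)$, the average error is $G_Q=\mathbb E_\Delta W$, and the expected disagreement is $d_Q=2\mathbb E_\Delta[W(1-W)]$. The error $B_Q$ of the vote lies between $\mathbb P_\Delta\{W>\frac12\}$ and $\mathbb P_\Delta\{W\ge\frac12\}$.

### D. Support weights

The *support weight* of $\delta_i$ is

$$\hat W_i=\sum_cQ_c\,\mathbb 1\{\delta_i\in s_c(\mathcal T)\}.$$

By Assumption 1(i), this is the weight that errs on $\delta_i$ when $\delta_i$ is left out of training. Let $\hat\nu$ be the empirical law of the $\hat W_i$, and set

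$$H(t)=\frac1N\#\{i:\hat W_i\ge t\},\qquad \bar k=\sum_cQ_c|s_c(\mathcal T)|.$$

The mean of $\hat\nu$ is $\bar k/N$. We compare laws on $[0,1]$ by the Wasserstein distance $d_1$, which is the largest difference between their integrals of a 1-Lipschitz function.

## III. Main results

### A. Main theorems

Fix $\beta\in(0,1)$ and a prior probability vector $\pi$ with positive entries before seeing the data. Define

$$\Lambda=\mathrm{KL}(Q\|\pi)+\ln\frac{3N}{\beta},\qquad \varepsilon=\frac{3\big(\sqrt{\bar k\Lambda}+\Lambda\big)}{N},\qquad \bar G=\frac{\bar k}N+\varepsilon,$$

and

$$\eta(\theta)=\frac{26\,\bar G}{\theta}\Big(\frac{\varepsilon}{\bar G}\Big)^{\theta/4}.$$

All these quantities are observable. For weights fixed in advance, take $\pi=Q$. Then $M$ appears nowhere.

**Theorem 1:** Under Assumption 1, the following holds with probability at least $1-\beta$. For all $Q$, all $a\in[0,1]$ and all $\theta\in(0,1]$,

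$$H(a+\theta)-\eta(\theta)\le\mathbb P_\Delta\{W>a\}\le\mathbb P_\Delta\{W\ge a\}\le H(a-\theta)+\eta(\theta).\tag{1}$$

Moreover, whenever $\varepsilon<1$,

$$d_1(\nu,\hat\nu)\le\frac{60}{\ln(1/\varepsilon)}.\tag{2}$$

The proof is in Appendix I. For fixed weights and fixed $\beta$, the right-hand side of (2) is $O(1/\log N)$, uniformly over pools and distributions. When $\bar k\ge\Lambda$,

$$\eta(\theta)\le\frac{182}{\theta}\cdot\frac{\bar k}{N}\Big(\frac{\Lambda}{\bar k}\Big)^{\theta/8}.\tag{3}$$

Suppose, for example, that no training point has support weight $\frac12-\theta$ or more. Then $B_Q$ is at most of order $\bar k^{1-\theta/8}\Lambda^{\theta/8}/N$, whereas the members have average error about $\bar k/N$.

The second theorem limits every use of the support table.

**Theorem 2:** Let $N\ge8$. For each item below, there are a pool with fixed weights and two distributions $\mathbb P_0,\mathbb P_1$, both satisfying Assumption 1, whose support tables have laws within total variation distance $1/N$. Superscripts indicate the distribution, and the conclusions hold for almost all training sets.

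- **(a)** The pool has $M\le9\log_2N+6$ equal weights, and
$$d_1(\nu^0,\nu^1)\ge\frac1{2M},\qquad|B_Q^0-B_Q^1|\ge\frac1{\sqrt M}.$$

- **(b)** Given $0<\theta\le10^{-6}$, the pool has equal weights, $\mathbb P_0\{W<\frac12-\theta\}=1$, and
$$\mathbb P_1\{W\ge\tfrac12+\theta\}\ge2^{-9}N^{-108/\log_2(1/\theta)}.$$

- **(c)** The pool has $M=O(\log^2N)$ members, and
$$B_Q^0=0,\qquad B_Q^1\ge1-N^{-2}.$$

The proof is in Appendix II. In every case $\nu^0$ does not depend on the training set. An estimator with error below half the stated gap would therefore identify the distribution. Hence any estimator computed from the table has at least that error with probability at least $(1-1/N)/2$ under one of the two distributions. This remains true if it knows the algorithms.

In particular, the minimax $d_1$-error over equally weighted pools, at any fixed confidence level in $[\frac23,1)$, is

$$\Theta(1/\log N).$$

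Item (b) shows that the exponent in (3) must tend to zero with $\theta$. Item (c) shows that no remainder tending to zero is possible for all pools at $\theta=0$.

### B. Three useful lemmas

For a tuple $J$ of classifier indices, let $k_J$ be the size of the union of their support sets. Let $R_J$ be the probability that all of them are correct on a new point, and put $D_J=|R_J-(1-k_J/N)|$.

**Lemma 1:** For every $J$ and every integer $1\le j\le N/2$,

$$\mathbb E_{\mathcal T}\exp\big(jD_J-2j^2k_J/N^2\big)\le3.$$

This is an exponential form of the relation between risk and support size, and its proof uses the moment identity of [3]. The assumption needed for that relation is preserved by taking unions of error events. Averaging over random tuples, a device used in [13], then reaches every moment of $\nu$.

**Lemma 2:** With probability at least $1-\beta$, for all $Q$ and all integers $r\ge1$,

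$$\Big|\int(1-w)^r\,d\nu-\int(1-w)^r\,d\hat\nu\Big|\le r\varepsilon.\tag{4}$$

We pass from moments to tails with Chebyshev polynomials, in the spirit of approximate inclusion–exclusion [14]. The passage to (2) follows the moment method of [15].

**Lemma 3:** Let $0\le s<t\le1$, let $\theta=t-s$, and let $n\ge0$ be an integer. There are a number $Z\ge\frac\theta4e^{3n\theta/4}$ and a polynomial $p(w)=\sum_rp_r(1-w)^r$ such that $\sum_rr|p_r|\le e^{3n}/Z$ and, on $[0,1]$,

$$\mathbb 1\{w\ge t\}-\frac wZ\le p(w)\le\mathbb 1\{w>s\}+\frac wZ.\tag{5}$$

### C. Comparison of bounds

The first bound of [1] is never below $G_Q$. Treating the vote as a single compression scheme costs the union of the support sets, which has at least $\bar k$ points. Sampling a subcommittee, as in margin theory [12], also costs at least $\bar k$ points on average. The remainder (3) is $o(\bar k/N)$ for fixed $\theta$ as $\bar k/\Lambda\to\infty$.

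Bounds that also use $d_Q$ can be below $G_Q$, but they retain a gap even with unlimited data. Suppose that $W=\frac14$ with probability $\frac25$ and $W=0$ otherwise. Then $B_Q=0$, while the $\mathcal C$-bound [11] with exact parameters is $3/35$. The lower inequality in (1) gives $H(\frac38)\le\eta(\frac18)$. Our upper certificate for $B_Q$ is thus at most $2\eta(\frac18)$, which tends to zero for fixed weights.

For small pools, inclusion–exclusion removes the tolerance.

**Proposition 1:** Let $\Lambda'=\ln(3\cdot2^MN/\beta)$. Under Assumption 1, with probability at least $1-\beta$, for all $Q$ and $a$,

$$|\mathbb P_\Delta\{W\ge a\}-H(a)|\le3^{M+1}\big(\sqrt{\Lambda'/N}+\Lambda'/N\big).$$

For fixed $\beta$ and $M\le\frac14\log_2N$, this is $O(N^{-1/10})$. At about $9\log_2N$ classifiers, Theorem 2(a) forces an error of order at least $1/\sqrt{\log N}$.

The explicit constants in Theorem 1 are informative only for very large samples. For numerical work one should optimize directly over the laws $\nu$ satisfying finitely many of the constraints (4). For equal weights this is a finite linear program, and its value is valid at the same confidence level.

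### D. Extension to scenario programs

Theorem 1 uses misclassification only through Assumption 1. It therefore also applies to $M$ non-degenerate scenario programs solved on a common sample, with $W$ the weight of the solutions that violate a new scenario. Convexity does not remove the obstruction: Remark 1 in Appendix II realizes our constructions by linear programs.

## IV. Majority voting with abstention

Suppose that the vote answers only when $A_Q\ge a$. Its probability of error given that it answers is the quantity $\mathcal C_a$ of [1].

**Corollary 1:** On the event of Theorem 1, let $a\in[\frac12,1]$ satisfy $\mathbb P_\Delta\{A_Q\ge a\}>0$. For every $\theta\in(0,1]$,

$$\frac{H(a+\theta)-\eta(\theta)}{1+H(a+\theta)-H(1-a+\theta)}\le\mathcal C_a\le\frac{H(a-\theta)+\eta(\theta)}{1+H(a-\theta)-H(1-a-\theta)},$$

where each inequality is asserted when its denominator is positive.

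*Proof:* For $a=\frac12$, this follows directly from (1). For $a>\frac12$, we have $\mathcal C_a=\alpha/(\alpha+\alpha')$, where $\alpha=\mathbb P_\Delta\{W\ge a\}$ and $\alpha'=1-\mathbb P_\Delta\{W>1-a\}$. The ratio increases in $\alpha$ and decreases in $\alpha'$. Substitute the bounds (1), noting that $\eta$ cancels in each denominator. If a substituted lower bound is negative, the corresponding claim is trivial. ■

The quorum, the weights and the tolerance may all be chosen after inspecting the support table.

## V. Conclusion

Shared support points determine the distribution of the erring weight of any pool satisfying Assumption 1, to an optimal accuracy of order $1/\log N$. This gives two-sided certificates for majority voting, with or without a quorum, that need no validation set.

Two quantitative questions remain open. At a fixed tolerance $\theta$, the best exponent of $1/N$ lies between orders $\theta$ and $1/\log(1/\theta)$. Without a tolerance, the pool size at which consistency is lost lies between orders $\log N$ and $\log^2N$. Our lower bounds use specially designed pools and concern the support table. They do not exclude better rates for a particular algorithm such as GEM, or for procedures that inspect the raw data.

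## Appendix I: Proof of Theorem 1

*Proof of Lemma 1:* Almost surely, Assumption 1 holds for every subset of the sample. By (i), if $\mathcal U\subseteq\mathcal T$ reproduces $\hat y_c[\mathcal T]$, then so does every set between $\mathcal U$ and $\mathcal T$. Together with (ii), this gives

$$s_c(\mathcal T)\subseteq\mathcal U\iff\hat y_c[\mathcal U]=\hat y_c[\mathcal T]\iff\hat y_c[\mathcal U]\text{ is correct on }\mathcal T\setminus\mathcal U.$$

Thus $s_c(\mathcal T)$ is the smallest subset reproducing the classifier. When the equivalent conditions hold, it follows that $s_c(\mathcal U)=s_c(\mathcal T)$.

Let $s_J$ denote the union of the support sets in $J$. Then $s_J(\mathcal T)=\mathcal U$ if and only if $s_J(\mathcal U)=\mathcal U$ and all members of $J$, trained on $\mathcal U$, are correct on $\mathcal T\setminus\mathcal U$.

Write $(k,R)=(k_J,R_J)$. Let $\mu_k$ be the law of $R$ for a sample of size $k$, restricted to the event that all $k$ points belong to $s_J$. For a sample of size $n$, the joint law of $(k,R)$ is therefore $\binom nkR^{n-k}\mu_k(dR)$. In particular,

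$$\sum_{k=0}^n\binom nk\int R^{n-k}\mu_k(dR)=1\quad\text{for every }n.\tag{6}$$

Put $R_\pm=1-k/(N\pm j)$. We have

$$\frac{\binom{N+j}k}{\binom Nk}=\prod_{l=1}^j\Big(1-\frac k{N+l}\Big)^{-1}\ge R_+^{-j},$$

and, for $k\le N-j$,

$$\frac{\binom{N-j}k}{\binom Nk}=\prod_{l=0}^{j-1}\Big(1-\frac k{N-l}\Big)\ge R_-^j.$$

Apply (6) with $n=N+j$ and with $n=N-j$. For expectations at sample size $N$, this yields

$$\mathbb E(R/R_+)^j\le1,\qquad\mathbb E\big[\mathbb 1\{k\le N-j\}(R_-/R)^j\big]\le1.$$

Here $R>0$ almost surely on $\{k<N\}$.

Let $Y$ be the distance from $R$ to $[R_-,R_+]$. For $0<s\le t\le1$ we have $e^{t-s}\le t/s$. Splitting into the cases $R>R_+$, $R<R_-$ and $Y=0$ gives $\mathbb Ee^{jY}\le3$. Finally, both $R_\pm$ lie within $2jk/N^2$ of $1-k/N$, so $D_J\le Y+2jk/N^2$. ■

We need one elementary estimate. For $0\le k\le N$ and $\Lambda\ge1$,

$$\min_{1\le j\le N/2}\Big(\frac\Lambda j+\frac{2jk}{N^2}\Big)\le\frac{3(\sqrt{k\Lambda}+\Lambda)}N,\tag{7}$$

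where $j$ is an integer. To see this, let $j_*=N\sqrt{\Lambda/(2k)}$, with $j_*=\infty$ if $k=0$. If $\lceil j_*\rceil\le N/2$, the choice $j=\lceil j_*\rceil$ gives at most $(2\sqrt{2k\Lambda}+2)/N$. Otherwise $j=\lfloor N/2\rfloor$ lies in $[N/3,j_*]$ and gives at most $(3\Lambda+\sqrt{2k\Lambda})/N$.

*Proof of Lemma 2:* For each pair $(r,j)$, average Lemma 1 over $J\sim\pi^{\otimes r}$ and apply Markov's inequality with failure probability $2^{1-r}\beta/N$. These probabilities sum to at most $\beta$. Outside the failure events, for all $r$ and $j$,

$$\mathbb E_{J\sim\pi^{\otimes r}}\exp\big(jD_J-2j^2k_J/N^2\big)\le\frac{3\cdot2^{r-1}N}{\beta}\le\Big(\frac{3N}\beta\Big)^r.$$

Use the change-of-measure inequality $\mathbb E_{Q'}f\le\mathrm{KL}(Q'\|\pi')+\ln\mathbb E_{\pi'}e^f$ with $Q'=Q^{\otimes r}$ and $\pi'=\pi^{\otimes r}$. Since $\mathbb E_{Q^{\otimes r}}k_J\le r\bar k$, we obtain

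$$\mathbb E_{Q^{\otimes r}}D_J\le r\Big(\frac\Lambda j+\frac{2j\bar k}{N^2}\Big).$$

By (7), a suitable $j$ makes this at most $r\varepsilon$. The entries of $J$ are independent, so

$$\mathbb E_{Q^{\otimes r}}R_J=\int(1-w)^rd\nu,\qquad\mathbb E_{Q^{\otimes r}}\Big(1-\frac{k_J}N\Big)=\int(1-w)^rd\hat\nu.$$

This proves (4). ■

For a polynomial in $v=1-w$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The Chebyshev recurrence $T_{n+1}(y)=2yT_n(y)-T_{n-1}(y)$ therefore gives

$$\|T_n(y)\|\le(2\|y\|+1)^n.\tag{8}$$

*Proof of Lemma 3:* Let $w_0=(s+t)/2$ and define

$$y(w)=1+\frac{\theta^2}2-2(w-w_0)^2,\qquad Z=\int_s^tT_n(y),\qquad p(w)=\frac1Z\int_0^wT_n(y).$$

On $[s,t]$ we have $T_n(y)\ge1$. Elsewhere in $[0,1]$ we have $|T_n(y)|\le1$. The part of $p(w)$ contributed by $[s,t]$ increases from $0$ at $s$ to $1$ at $t$. The remaining part has absolute value at most $w/Z$. This proves (5).

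For $|w-w_0|\le\theta/4$, we have $y\ge1+3\theta^2/8\ge\cosh(3\theta/4)$. Hence $Z\ge\frac\theta2\cosh(3n\theta/4)\ge\frac\theta4e^{3n\theta/4}$.

With $v_0=1-w_0\in[\theta/2,1]$,

$$y=(1+\theta^2/2-2v_0^2)+4v_0v-2v^2,$$

so $\|y\|\le7$. By (8), $\sum_rr|p_r|=\|T_n(y)\|/Z\le15^n/Z\le e^{3n}/Z$. ■

*Proof of Theorem 1:* Work on the event of Lemma 2. The case $r=1$ shows that both $\nu$ and $\hat\nu$ have mean at most $\bar G$. Apply Lemma 3 with $n=\lfloor\frac13\ln(\bar G/\varepsilon)\rfloor$. Integrating (5) and using (4) gives

$$\nu[t,1]-\hat\nu(s,1]\le\frac{2\bar G+\varepsilon e^{3n}}Z\le\frac{12\bar G}\theta e^{3\theta/4}\Big(\frac\varepsilon{\bar G}\Big)^{\theta/4}\le\eta(\theta).$$

The same holds with $\nu$ and $\hat\nu$ exchanged. Taking $(s,t)=(a-\theta,a)$ in the first inequality and $(a,a+\theta)$ in the second proves (1). The cases $a-\theta<0$ and $a+\theta>1$ are trivial.

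For (2), put $L=\ln(1/\varepsilon)$. We may assume $L\ge4$, since $d_1\le1$. Let $n=\lfloor L/4\rfloor\ge L/8$. Take a 1-Lipschitz function $f$ on $[0,1]$, shifted so that $|f|\le\frac12$.

Jackson's theorem [18] gives a polynomial $p$ of degree at most $n$ with $|f-p|\le3/n$ on $[0,1]$. Since $|p|\le\frac72$, its coefficients in the basis $T_l(2v-1)$ have absolute value at most $7$. By (8),

$$\sum_rr|p_r|\le7n\sum_{l=0}^n7^l\le5e^{3n}.$$

Consequently,

$$\Big|\int f\,d\nu-\int f\,d\hat\nu\Big|\le\frac6n+5\varepsilon e^{3n}\le\frac{48}L+5e^{-L/4}\le\frac{60}L.\qquad■$$

*Proof of Proposition 1:* Apply Lemma 1 and a union bound over all subsets $J$ and all $j$. By (7), with probability at least $1-\beta$, every $D_J$ is at most $3(\sqrt{\Lambda'/N}+\Lambda'/N)$.

Let $F_c$ indicate that classifier $c$ is correct. By Möbius inversion, any $\{0,1\}$-valued function of these indicators equals $\sum_J\alpha_J\prod_{c\in J}F_c$ with $|\alpha_J|\le2^{|J|}$. Apply this expansion to $\mathbb 1\{W\ge a\}$, both at a new point and on the rows of the table, where $F_c$ indicates a zero entry. The claim follows from $\sum_J2^{|J|}=3^M$. ■

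## Appendix II: Proof of Theorem 2

A classifier can count its own support points without violating Assumption 1. We arrange these counts so that, at each point, part of the pool holds shares of the number of *other* training points. That number is $N-1$ at a training point and $N$ at a new point. Random masks hide from the table whether the counts are in use.

The sharing schemes are standard linear ones [16]. The connection between secret sharing and matching moments is developed in [17]. What is needed here is to realize them by separately trained algorithms satisfying Assumption 1.

### A. The common construction

Choose integers $q\ge2$ and $m>\rho\ge1$ such that

$$\mathbb P\{\mathrm{Bin}(m,1/q)>\rho\}\le N^{-3}.\tag{9}$$

Let $\mathbb G$ be $\mathbb Z_2$ or $\mathbb Z$. Choose a subgroup $C\subseteq\mathbb G^m$, a homomorphism $\lambda:C\to\mathbb G$, and $\lambda_0\in\mathbb G$. Suppose that, for every $A\subseteq\{1,\dots,m\}$ with $|A|\le\rho$, there is $g_A\in C$ such that

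$$g_A\text{ vanishes on }A,\qquad\lambda(g_A)=1.\tag{10}$$

Set $g_A=0$ when $|A|>\rho$.

All labels are $0$. A feature vector is $x=(u,b,\xi,z)$. Under $\mathbb P_b$, its components are independent:

- the *address* $u$ is uniform on $\{1,\dots,q\}^m$;
- the *flag* equals $b\in\{0,1\}$;
- the *mask* $\xi\in C$ satisfies $\lambda(\xi)=\lambda_0-b(N-1)$;
- $z$ is uniform on $[0,1]$, so points are almost surely distinct.

When $\mathbb G=\mathbb Z_2$, we take $\lambda_0=0$ and let the mask be uniform on its coset. The mask law for $\mathbb Z$ is given in part D.

Let $A(u,u')=\{j:u_j=u'_j\}$ and define the *share vector*

$$\sigma(x;\mathcal T)=\xi+\sum_{x'\in\mathcal T}b'\,g_{A(u,u')}.$$

A base algorithm is specified by a coordinate $j$, a symbol $v\in\{1,\dots,q\}$, and a function $f:\mathbb G\to\{0,1\}$. It forms the rule

$$h[\mathcal T](x)=\begin{cases}1,&u_j\ne v,\\ f(\sigma_j(x;\mathcal T)),&u_j=v.\end{cases}$$

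Its classifier equals $h[\mathcal T]$, except that it outputs $0$ at the training points. We also use *idle* classifiers, which always output $0$ and satisfy Assumption 1 trivially.

**Lemma 4:** These algorithms satisfy Assumption 1. A training point $x$ is a support point exactly when $h[\mathcal T](x)=1$.

*Proof:* If $u_j=u'_j=v$, then $g_{A(u,u')}$ vanishes in coordinate $j$. Thus $h[\mathcal T]$ depends only on the training points with $u'_j\ne v$, and it equals $1$ at all of them. Adding or deleting points where $h=0$ therefore changes neither $h$ nor the classifier. This proves the "if" direction of (i). The converse holds because the classifier is correct on its training set.

If $h[\mathcal T](x)=1$, then also $h[\mathcal T\setminus\{x\}](x)=1$: either $u_j\ne v$, or deleting $x$ leaves $h$ unchanged. Hence the support points are exactly those with $h=1$. Deleting all other points preserves the classifier, which proves (ii). ■

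Call two addresses *close* if they agree in more than $\rho$ coordinates. We record two consequences of the construction.

**The table.** By Lemma 4, row $i$ is a fixed function of the address of $x_i$ and of $\sigma(x_i;\mathcal T)$. By (9), the probability that some two training addresses are close is at most $1/(2N)$. Condition on addresses with no close pair. The vectors $\sigma(x_i;\mathcal T)$ are then independent translates of the masks. A point contributes zero to its own share vector, so

$$\lambda(\sigma(x_i;\mathcal T))=\lambda_0-b(N-1)+b(N-1)=\lambda_0.$$

For $\mathbb G=\mathbb Z_2$, these vectors are uniform on $\ker\lambda$ under both distributions. The two table laws are therefore within $1/(2N)$.

**A new point.** Under $\mathbb P_0$, we always have $\sigma=\xi$ and $\lambda(\sigma)=\lambda_0$. Under $\mathbb P_1$, for any training set, a new address is close to some training address with probability at most $N^{-2}$. For every other address,

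$$\lambda(\sigma)=\lambda_0-(N-1)+N=\lambda_0+1.\tag{11}$$

When $\mathbb G=\mathbb Z_2$, the share vector is then uniform on this coset.

### B. Proof of item (a)

Let $m$ be the smallest odd integer with $m\ge3\log_2N$. Take $q=2$, $\rho=m-1$ and $C=\mathbb Z_2^m$, and let $\lambda$ be the sum of the coordinates. Condition (9) holds because $2^{-m}\le N^{-3}$. For (10), use any unit vector supported outside $A$.

Use the $2m$ algorithms $(j,v,f)$ with $f$ the identity, together with $m$ idle classifiers. Then $M=3m$. Writing $|\sigma|$ for the number of ones in $\sigma$,

$$W=\frac{m+|\sigma|}{3m}.$$

Under $\mathbb P_0$, the number $|\sigma|$ is even. Under $\mathbb P_1$, it is odd with probability at least $1-N^{-2}$. Integrating the distance to the support of $\nu^0$ gives $d_1(\nu^0,\nu^1)\ge(1-N^{-2})/M\ge1/(2M)$.

The vote errs exactly when $|\sigma|>m/2$. The probabilities of this event under the uniform laws on the two parity classes differ by

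$$2^{1-m}\Big|\sum_{l>m/2}(-1)^l\binom ml\Big|=2^{1-m}\binom{m-1}{(m-1)/2}\ge\frac1{\sqrt{2m}}.$$

Therefore $|B_Q^0-B_Q^1|\ge(2m)^{-1/2}-N^{-2}\ge M^{-1/2}$ for $N\ge8$. ■

### C. Proof of item (b)

Set

$$q=\Big\lfloor\frac1{16\theta}\Big\rfloor,\qquad\rho=\Big\lceil\frac{6\ln N}{\ln q}\Big\rceil,\qquad m=64\rho,\qquad d=9\rho.$$

Then $q\ge174^2$ and $q\ge\theta^{-1/2}$. There are at most $(em/\rho)^\rho\le174^\rho$ subsets of size at most $\rho$. The probability in (9) is thus at most $(174/q)^\rho\le q^{-\rho/2}\le N^{-3}$.

Choose $\gamma_1,\dots,\gamma_m$ independently and uniformly in $\mathbb Z_2^d$. Encode $\omega\in\mathbb Z_2^d$ by $(\langle\gamma_j,\omega\rangle)_{j\le m}$. Consider two bad events:

- The first unit vector is a sum of at most $\rho$ of the $\gamma_j$. This has probability at most $(174/512)^\rho$.
- Some nonzero $\omega$ has an encoding with at most $m/4$ ones. By Hoeffding's inequality, this has probability at most $2^de^{-m/8}=(512e^{-8})^\rho$.

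The two bounds sum to less than $1$, so fix a choice that avoids both events. The encoding is then injective. Let $C$ be its image, and let $\lambda$ return $\omega_1$. For $|A|\le\rho$, the first unit vector is outside the span of $\{\gamma_j:j\in A\}$. Some $\omega$ with $\omega_1=1$ is therefore orthogonal to all these vectors, which gives (10).

Fix $g^*\in C$ with $\lambda(g^*)=1$. For each $(j,v)$, use the function $f(\sigma_j)=\mathbb 1\{\sigma_j=g_j^*\}$. Add idle classifiers to reach $M=2qm-m/4$. The number of erring classifiers is

$$(q-1)m+\#\{j:\sigma_j=g^*_j\}.$$

This equals $M/2+m/8$ if $\sigma=g^*$. It is less than $M/2-m/8$ for every other $\sigma\in C$. Also, $m/(8M)\ge1/(16q)\ge\theta$.

Under $\mathbb P_0$, the share vector never equals $g^*$. Under $\mathbb P_1$, by (11), it does so with probability at least

$$(1-N^{-2})2^{1-d}\ge2^{-9\rho}\ge2^{-9}N^{-54/\log_2q}\ge2^{-9}N^{-108/\log_2(1/\theta)}.\qquad■$$

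### D. Proof of item (c)

Take $q$, $m$, $\rho$ and the unit vectors $g_A$ as in part B. Now let $C=\mathbb Z^m$, and let $\lambda$ be the integer sum of the coordinates. Put $L=2N^3$ and $\lambda_0=mL$. The first $m-1$ mask coordinates are independent and uniform on $\{0,\dots,L-1\}$. The last is determined by $\lambda(\xi)=mL-b(N-1)$ and is nonnegative.

Condition on training addresses with no close pair. The share vector of each row has sum $mL$, so its first $m-1$ coordinates determine it. Their laws under $\mathbb P_0$ and $\mathbb P_1$ differ by a translation of $\ell_1$-norm at most $N$. This costs at most $N/L$ in total variation per row. The table laws are therefore within $1/(2N)+N^2/L=1/N$.

Let $\ell=\lceil\log_2(mL+2)\rceil$. For each $(j,v)$ and each $0\le l<\ell$, include the algorithm whose function $f$ returns binary digit $l$ of its argument modulo $2^\ell$. Give it unnormalized weight $2^l$. Add one idle classifier of weight $2mL+1$. Thus $M=2m\ell+1=O(\log^2N)$.

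Put $E=m(2^\ell-1)+mL$, so that the total weight is $2E+1$. Whenever $\lambda(\sigma)=mL+b$, every share lies in $[0,2^\ell)$, and hence

$$W=\frac{m(2^\ell-1)+\lambda(\sigma)}{2E+1}=\frac{E+b}{2E+1}.$$

Under $\mathbb P_0$, the vote is always correct. Under $\mathbb P_1$, by (11), it is wrong with probability at least $1-N^{-2}$. ■

*Remark 1 (Linear programs):* Call $(u,b,\xi)$ the type of a point. There are finitely many types, say $K$. Fix an algorithm $(j,v,f)$, and let $I$ be the set of types with $u_j\ne v$. If no type is repeated, its rule depends only on the set $S\subseteq I$ of observed types. Denote this rule by $h_S$.

Introduce one variable $\zeta_\kappa\in[0,1]$ per type, and minimize $(K+1)\sum_{\kappa\in I}\zeta_\kappa+\sum_{\kappa\notin I}\zeta_\kappa$. A scenario of type $\kappa\in I$ imposes $\zeta_\kappa\ge1-z/(8K)$. A scenario of type $\kappa\notin I$ imposes, for every $S$ with $h_S(\kappa)=1$,

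$$\zeta_\kappa\ge\frac12-\frac z{8K}-\sum_{\kappa'\in S}(1-\zeta_{\kappa'})-\sum_{\kappa'\in I\setminus S}\zeta_{\kappa'}.$$

The large cost coefficient forces the variables in $I$ to their lower bounds. The right-hand side is then positive exactly when $S$ is the observed set. The solution is unique and is almost surely reproduced by its support scenarios, of which there is at most one per type. A scenario of a new type is violated exactly when $h_S=1$. Since equal types have close addresses, these programs reproduce the constructions outside the close-address events bounded in part A.
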